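# EIGENVALUES OF THE VECTOR-VALUED IMPLICIT LAGRANGIAN FOR SYMMETRIC CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a parameter $\alpha>1$, the vector-valued implicit Lagrangian of Kong, Tunçel and Xiu has nonnegative trace, but it need not lie in the symmetric cone. We ask how negative it can be and what its individual eigenvalues measure. All but one of them can be negative. Nevertheless, the ratio of the most negative eigenvalue to the largest one is bounded independently of the rank. The best bound over all Euclidean Jordan algebras is $\frac{\log\alpha}{2\pi}+O(1)$, and it tends to $1$ as $\alpha\downarrow1$. We also show that the implicit Lagrangian weakly majorizes $\frac{\alpha-1}{8\alpha}$ times the square of the natural residual. The estimates in the spectral norm use no trace, and they imply that the function is a C-function on every unital JB-algebra.

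**Keywords:** Symmetric cone complementarity problem, Vector-valued implicit Lagrangian, Jordan product, Weak majorization, JB-algebra.

**AMS Subject Classification:** 90C33, 15A42, 17C65

## 1 Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $K$. Call a pair $(x,y)$ *complementary* if $x,y\in K$ and $x\circ y=0$. Given $F:\mathcal J\to\mathcal J$, the symmetric cone complementarity problem (SCCP) asks for a point $x$ such that $(x,F(x))$ is complementary. Kong, Tunçel and Xiu (2009) turned SCCP into a smooth equation by means of the *vector-valued implicit Lagrangian*

$$\Phi_\alpha(x,y):=x\circ y+\frac1{2\alpha}\Big\{[(x-\alpha y)_+]^2-x^2+[(y-\alpha x)_+]^2-y^2\Big\}.\tag{1.1}$$

They proved that it is a *C-function*, that is, its zeros are exactly the complementary pairs. Since $\Phi_{1/\alpha}=-\Phi_\alpha$, we assume throughout that $\alpha>1$.

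On the nonnegative orthant, each component of $\Phi_\alpha$ is the nonnegative function of Mangasarian and Solodov (1993). In general the trace is nonnegative. More precisely, if $R(x,y):=x-(x-y)_+$ is the *natural residual*, then

$$\frac{\alpha-1}{\alpha}\operatorname{tr}R(x,y)^2\le\operatorname{tr}\Phi_\alpha(x,y);\tag{1.2}$$

see Tseng, Yamashita and Fukushima (1996), Peng (1997), and (6.6) in Kong, Tunçel and Xiu (2009). The last paper also gives an example on the second-order cone with $\Phi_\alpha(x,y)\notin K$. This raises the question studied here: *how far from $K$ can $\Phi_\alpha$ be, and do its eigenvalues still measure the failure of complementarity?*

To make the first part precise, order the eigenvalues as $\lambda_1\ge\dots\ge\lambda_r$ and define

$$\nu_\alpha(\mathcal J):=\sup\left\{\frac{-\lambda_r(\Phi_\alpha(x,y))}{\lambda_1(\Phi_\alpha(x,y))}:\ (x,y)\text{ is not complementary}\right\},\qquad \nu_\alpha:=\sup_{\mathcal J}\nu_\alpha(\mathcal J).$$

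The denominator is positive by (1.2). That inequality also gives $\nu_\alpha(\mathcal J)\le r-1$ and $\|R\|_\infty^2\le\frac{\alpha}{\alpha-1}\,r\,\lambda_1(\Phi_\alpha)$, where $\|\cdot\|_\infty$ is the spectral norm. Both bounds deteriorate with the rank.

We know of no earlier estimate for the individual eigenvalues of $\Phi_\alpha$. Pan and Chen (2009) studied the coercivity of its squared Euclidean norm. Bi, Pan and Chen (2012) compared the natural residual with the Fischer–Burmeister function in the Euclidean norm. Closer in spirit are the bounds of Strang (1962) and Nicholson (1979) for the eigenvalues of a Jordan product of positive matrices; see Novikov and Nikolaeva (2026) for a Jordan-algebraic version. Those bounds are stated in terms of the spectra of the factors, which are unrestricted here.

In Section 3 we decompose $\Phi_\alpha$ into squares and a Jordan product of two elements of $K$, and we show that it can have $r-1$ negative eigenvalues. In Section 4 we prove our main result,

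$$\max\Big\{1,\ \frac{\log\alpha}{2\pi}-2\Big\}\ \le\ \nu_\alpha\ \le\ \min\Big\{1+\alpha-\frac1\alpha,\ \frac{\log\alpha}{2\pi}+4\Big\}.\tag{1.3}$$

In Section 5 we prove that, on every Euclidean Jordan algebra,

$$\frac{\alpha-1}{8\alpha}\sum_{i=1}^k\lambda_i\big(R(x,y)^2\big)\le\sum_{i=1}^k\lambda_i\big(\Phi_\alpha(x,y)\big),\qquad k=1,\dots,r.\tag{1.4}$$

For $k=1$ we also find the best rank-free constant asymptotically, as $\alpha\downarrow1$ and as $\alpha\to\infty$. Section 6 treats unital JB-algebras, where a trace need not exist. Section 7 lists what remains open.

**Notation:** We write $x\succeq y$ if $x-y\in K$. The real symmetric and complex Hermitian matrices of order $n$ are denoted by $S^n$ and $H^n$, with $A\circ B=(AB+BA)/2$. The identity matrix is $I$, and $\|A\|$ is the operator norm. Logarithms are natural. We put

$$\theta:=\frac{\alpha^2-1}{2\alpha},\qquad\tau:=\frac{\alpha-1}{\alpha+1},$$

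and write $\Phi$ and $R$ for $\Phi_\alpha(x,y)$ and $R(x,y)$.

## 2 Preliminaries

We refer to Faraut and Korányi (1994) for Euclidean Jordan algebras and to Bhatia (1997) for matrix inequalities. The following standard reduction allows us to work with matrices, even when $\mathcal J$ is exceptional.

**Lemma 2.1** *Let $\mathcal A$ be the subalgebra of $\mathcal J$ generated by $x,y,e$. There are an integer $d\ge1$ and a unital Jordan embedding $\pi:\mathcal A\to H^{dr}$ such that, for each $z\in\mathcal A$, the eigenvalues of $\pi(z)$ are those of $z$, each repeated $d$ times. Moreover, $\pi(z_+)=\pi(z)_+$.*

**Proof.** By the Shirshov–Cohn theorem, a Jordan algebra generated by two elements and the identity is special (Hanche-Olsen and Størmer 1984, Theorem 2.4.14). Hence $\mathcal A$ is a direct sum of simple Euclidean Jordan algebras $\mathcal A_j$, none of them exceptional. Each has a unital embedding $\pi_j$ into some $H^{n_j}$.

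The forms $\operatorname{tr}(z\circ w)$ and $\operatorname{Tr}\pi_j(z\circ w)$ are associative inner products on the simple algebra $\mathcal A_j$, so they are proportional (Faraut and Korányi 1994, Proposition III.4.1). Their ratio is rational, because both are integers when $z=w$ is the identity of $\mathcal A_j$. A direct sum of copies of the $\pi_j$ therefore satisfies $\operatorname{Tr}\pi(z)=d\operatorname{tr}z$ for some integer $d$. Applying this to the powers of $z$ identifies the eigenvalues. Finally, $z_+$ is a polynomial in $z$. $\square$

Fix $k$. For a Hermitian matrix $B$, let

$$N(B):=\sum_{i=1}^k\max\{\lambda_i(B),0\}.$$

By Ky Fan's principle, $N(B)$ is the maximum of $\operatorname{Tr}(\Pi B)$ over orthogonal projections $\Pi$ of rank at most $k$. Thus $N$ is monotone and sublinear. Also $N(T^*T)=N(TT^*)$, and $T\mapsto N(T^*T)^{1/2}$ is a norm. For an orthogonal projection $P$ and $Q=I-P$, it follows that

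$$N(PBP)\le N(B),\qquad\text{and}\qquad N(B)\le N(PBP)+N(QBQ)\ \text{ if }B\succeq0.\tag{2.1}$$

The next lemma uses the eigenvector test familiar from Powers and Størmer (1970).

**Lemma 2.2** *If $A$ is Hermitian and $W\succeq0$, then $N(A_+^2)\le N(A^2+W\circ A)$.*

**Proof.** If $\xi$ is a unit vector with $A\xi=\lambda\xi$ and $\lambda>0$, then
$$\langle\xi,(A^2+W\circ A)\xi\rangle=\lambda^2+\lambda\langle\xi,W\xi\rangle\ge\lambda^2.$$
Sum over orthonormal eigenvectors for the (at most $k$) largest positive eigenvalues of $A$. $\square$

## 3 Decompositions of the Implicit Lagrangian

For $x,y\in H^n$, define

$$X:=(x-y/\alpha)_+,\quad Y:=(y-x/\alpha)_+,\quad X':=(x-\alpha y)_+,\quad Y':=(y-\alpha x)_+.$$

These matrices are positive semidefinite, and $XY'=X'Y=0$. Put

$$a:=x-X,\quad b:=y-Y,\quad u:=Y-Y',\quad v:=X-X',\quad E:=\frac{\alpha}{\alpha+1}(a+b).$$

(The matrices $u$ and $v$ are the partial gradients of $\operatorname{Tr}\Phi_\alpha$.) The relations $x-y/\alpha=X-Y'/\alpha$ and $y-x/\alpha=Y-X'/\alpha$ give $Y'=y-\alpha a$ and $X'=x-\alpha b$. Hence $u=\alpha a-b$, $v=\alpha b-a$, and

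$$\hat X:=x-E=\frac{\alpha X+X'}{\alpha+1}\succeq0,\qquad\hat Y:=y-E=\frac{\alpha Y+Y'}{\alpha+1}\succeq0.\tag{3.1}$$

**Proposition 3.1** *For all $x,y\in H^n$,*

$$\Phi=\theta a^2+\frac{v^2}{2\alpha}+X\circ Y=\theta b^2+\frac{u^2}{2\alpha}+X\circ Y,\tag{3.2}$$

$$\Phi\succeq\theta a^2-\frac\alpha2Y^2,\qquad\Phi\succeq\theta x^2-\frac\alpha2X^2,\tag{3.3}$$

$$\Phi=\frac{u^2+v^2}{4\theta}+\frac1\tau\,\hat X\circ\hat Y.\tag{3.4}$$

**Proof.** Substituting $X'=x-\alpha b$ and $Y'=y-\alpha a$ in (1.1) yields

$$\Phi=X\circ Y+\frac\alpha2(a^2+b^2)-a\circ b.\tag{3.5}$$

Completing the square in $b$ or in $a$ gives (3.2).

Since $XY=vY$, we have $\frac1{2\alpha}v^2+X\circ Y=\frac1{2\alpha}(v+\alpha Y)^2-\frac\alpha2Y^2$. This proves the first inequality in (3.3). For the second, substitute $Y'^2=(\alpha x-y)^2-\alpha^2X^2$ in (1.1) to get $\Phi=\theta x^2+\frac1{2\alpha}X'^2-\frac\alpha2X^2$.

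Finally, $vu=XY+X'Y'$ and $(\alpha+1)^2\hat X\hat Y=\alpha^2XY+X'Y'$. Therefore
$$(\alpha+1)^2\hat X\circ\hat Y=(\alpha^2-1)X\circ Y+u\circ v.$$
Expanding $u=\alpha a-b$ and $v=\alpha b-a$ gives
$$\frac\alpha2(u^2+v^2)+u\circ v=(\alpha^2-1)\Big[\frac\alpha2(a^2+b^2)-a\circ b\Big].$$
These two identities and (3.5) give (3.4). $\square$

The linear map $(x,y)\mapsto(x-y/\alpha,\ y-x/\alpha)$ is invertible. So any two matrices $X,Y\succeq0$ arise from a pair $(x,y)$ with $X'=Y'=0$. For this pair, (3.4) becomes

$$4\theta\,\Phi=X^2+Y^2+2\alpha\,X\circ Y.\tag{3.6}$$

**Example 3.2** For every $\alpha>1$ and $r\ge2$, the function $\Phi_\alpha$ takes a value in $S^r$ with $r-1$ negative eigenvalues.

Let $\Lambda$ be diagonal with distinct entries in $(0,1/\alpha)$, let $J$ be the upper shift matrix, and write $M:=\Lambda+tJ=G\Lambda G^{-1}$ with $G$ real. Take $Y=G\Lambda G^T$ and $X=G(I-\alpha\Lambda)G^T$. Then $W:=X+\alpha Y=GG^T$ and $Y=MW$, so (3.6) gives
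$$4\theta\,\Phi=W^2-(\alpha^2-1)Y^2=W\big[I-(\alpha^2-1)M^TM\big]W.$$
As $t\to\infty$, $r-1$ singular values of $M$ tend to infinity. The claim follows from Sylvester's law of inertia. $\square$

## 4 The Smallest Eigenvalue

Although most eigenvalues of $\Phi$ may be negative, we now show that their size is controlled. The first lemma is the usual integration of a Lyapunov inequality. Its second part is a Carleson-type estimate of the kind used in control theory; compare Ho and Russell (1983).

**Lemma 4.1** *Let $X,Y\succeq0$ and let $h$ be a vector with $hh^*+X\circ Y\preceq I$. Then $X^{1/2}YX^{1/2}\preceq I$. Moreover, for every real $g\in L^1(0,\infty)\cap L^2(0,\infty)$ with Laplace transform $\hat g$,*

$$2\,\langle h,X\hat g(X)^2h\rangle\le\int_0^\infty g(t)^2\,dt.\tag{4.1}$$

**Proof.** For a unit vector $\xi$, let $\xi(t):=e^{-tX}X^{1/2}\xi$. Then $\xi(t)\to0$ and $\int_0^\infty\|\xi(t)\|^2dt\le\frac12$. Also,
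$$\langle\xi(t),(X\circ Y)\xi(t)\rangle=-\frac12\frac d{dt}\langle\xi(t),Y\xi(t)\rangle.$$
Evaluate the hypothesis at $\xi(t)$ and integrate:
$$\int_0^\infty|\langle h,\xi(t)\rangle|^2dt+\frac12\langle\xi,X^{1/2}YX^{1/2}\xi\rangle\le\frac12.$$
This proves the first assertion. By the Cauchy–Schwarz inequality,
$$|\langle X^{1/2}\hat g(X)h,\xi\rangle|^2=\Big|\int_0^\infty g(t)\langle h,\xi(t)\rangle dt\Big|^2\le\frac12\int_0^\infty g^2,$$
and (4.1) follows on maximizing over $\xi$. $\square$

The following lemma is the key step. Roughly, the top eigenvector of $H$ has bounded weight where $X$ or $Y$ is small. On the remaining part of the spectrum of $X$, its weight is at most $1/(2\pi)$ per unit of logarithmic length.

**Lemma 4.2** *Let $X,Y,H\succeq0$ and $p>0$ satisfy*

$$H\preceq I-X\circ Y,\qquad H\preceq I+X^2/p^2,\qquad H\preceq I+Y^2/p^2.$$

*(a) We have $\displaystyle\|H\|\le\frac1{2\pi}\log\frac{(p+1/p)^2}{4}+4.89$.*

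*(b) If $X^{1/2}YX^{1/2}\preceq\kappa I$ for some $\kappa>0$, then $\|H\|\le2+2\kappa/p^2$.*

**Proof.** Let $h=H^{1/2}\xi$ with $\|\xi\|=1$. Then $hh^*\preceq H$, and it suffices to bound $\|h\|^2$. For a function $f(s)$ and $Z\in\{X,Y\}$, write $[f]_Z:=\langle h,f(Z)h\rangle$. From $hh^*\preceq I+Z^2/p^2$ we get

$$\Big[\frac{p^2}{p^2+s^2}\Big]_Z\le1.\tag{4.2}$$

Lemma 4.1 applies with $X$ and $Y$ in either order. Let $c,q>0$ and $f_c(s):=\sqrt{s/(s+c)}$. In (4.1), take $g(t)$ to be $e^{-ct}$, then $t^{-1/4}e^{-pt}$, and then $t^{-1/2}(e^{-pt}-e^{-qt})$. This gives, in turn,

$$\Big[\frac{4cs}{(s+c)^2}\Big]_Z\le1,\tag{4.3}$$

$$\Big[\frac{s\sqrt p}{(s+p)^{3/2}}\Big]_Z\le\frac{\sqrt{\pi/2}}{2\,\Gamma(3/4)^2}<0.42,\tag{4.4}$$

$$\big[(f_p-f_q)^2\big]_Z\le\frac1{2\pi}\log\frac{(p+q)^2}{4pq}.\tag{4.5}$$

For (4.5) we used $\hat g(s)=\sqrt\pi\,\{(s+p)^{-1/2}-(s+q)^{-1/2}\}$ and Frullani's integral.

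We also need to pass from large eigenvalues of $X$ to small eigenvalues of $Y$. If $X^{1/2}YX^{1/2}\preceq\kappa I$, then $f_q(X)(I+qY/\kappa)f_q(X)\preceq I$, and hence

$$f_q(X)^2\preceq(I+qY/\kappa)^{-1}.\tag{4.6}$$

Part (a): Let $\psi(s):=(1+s/p)^{-1/2}$. For $w=s/p\ge0$ we have $(1-\frac w2)(1+w^2)=1-\frac w2(1-w)^2\le1$. Therefore
$$\psi(s)=\frac{(1-w/2)+3w/2}{(1+w)^{3/2}}\le\frac1{1+w^2}+\frac32\cdot\frac{w}{(1+w)^{3/2}}.$$
By (4.2) and (4.4), $[\psi]_Z\le1.63$ for $Z=X,Y$.

Take $q=1/p$. By Lemma 4.1, (4.6) holds with $\kappa=1$. Since the square root is operator monotone, $f_q(X)\preceq\psi(Y)$. Moreover, $1-f_p^2=\psi^2\le\psi$ and $0\le f_p\le1$, so
$$1\le(f_p-f_q)^2+\psi+2f_q.$$
Consequently $\|h\|^2\le[(f_p-f_q)^2]_X+[\psi]_X+2[\psi]_Y$, and (a) follows from (4.5).

Part (b): Take $q=\sqrt\kappa$ and $f(s):=q/(s+q)$. By (4.6),
$$I=f(X)+f_q(X)^2\preceq f(X)+f(Y).$$
Let $c=p^2/q$. For $s\le c$ we have $f(s)\le p^2/(p^2+s^2)$. For $s\ge c$ we have
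$$f(s)\le\frac qs\le\frac qc\cdot\frac{4cs}{(s+c)^2}.$$
By (4.2) and (4.3), $[f]_Z\le1+q/c=1+\kappa/p^2$. Adding the bounds for $Z=X$ and $Z=Y$ proves (b). $\square$

**Theorem 4.3** *For every $\alpha>1$ and every Euclidean Jordan algebra $\mathcal J$,*

$$\nu_\alpha(\mathcal J)\le\min\Big\{1+\alpha-\frac1\alpha,\ \frac{\log\alpha}{2\pi}+4\Big\}.$$

**Proof.** By Lemma 2.1 we may take $x,y\in H^n$. Since $\Phi_\alpha$ is positively homogeneous of degree two, we may assume $\lambda_1(\Phi)=1$. Then $H:=I-\Phi\succeq0$ and $\|H\|=1-\lambda_n(\Phi)$.

By (3.2) and (3.3), the hypotheses of Lemma 4.2 hold with $p^2=2/\alpha$. Here $(p+1/p)^2/4=(\alpha+2)^2/(8\alpha)\le9\alpha/8$. So part (a) gives
$$-\lambda_n(\Phi)\le\frac{\log\alpha}{2\pi}+\frac{\log(9/8)}{2\pi}+3.89<\frac{\log\alpha}{2\pi}+4.$$

Next, $\hat X\circ\hat Y\preceq\tau I$ by (3.4). After scaling, Lemma 4.1 with $h=0$ gives $\|\hat X^{1/2}\hat Y\hat X^{1/2}\|\le\tau$. The quantity $\|X^{1/2}YX^{1/2}\|=\|Y^{1/2}XY^{1/2}\|$ is monotone in each of $X$ and $Y$. Hence (3.1) yields

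$$\|X^{1/2}YX^{1/2}\|\le\Big(\frac{\alpha+1}\alpha\Big)^2\tau=1-\alpha^{-2}.\tag{4.7}$$

Part (b) with $\kappa=1-\alpha^{-2}$ gives $\|H\|\le2+\alpha-1/\alpha$. $\square$

The next theorem shows that the coefficient $1/(2\pi)$ is exact. Its proof uses the positive definite kernel $\operatorname{sech}$, as in Bhatia and Parthasarathy (2000).

**Theorem 4.4** *For every $\alpha>1$ and $r\ge2$,*

$$\nu_\alpha(S^r)\ge\max\Big\{1,\ \Big(\frac1r+\frac{2\pi}{\log\alpha}\Big)^{-1}-2\Big\}.$$

**Proof.** For the bound $1$, it suffices to take $r=2$, since we can pad with zeros. Let $U$ be the rotation through a small angle $\varepsilon>0$. Choose $x,y$ with
$$x-y/\alpha=\operatorname{diag}(1,-1/\alpha),\qquad y-x/\alpha=U\operatorname{diag}(-1/\alpha,1)U^T.$$
Then $X=\operatorname{diag}(1,0)$, $Y'=\operatorname{diag}(0,1)$, $X'=UXU^T$ and $Y=UY'U^T$. Thus $u$ and $v$, and hence $a$ and $b$, are $O(\varepsilon)$. By (3.2), $\Phi=X\circ Y+O(\varepsilon^2)$. The eigenvalues of $X\circ Y$ are $\frac12(\sin^2\varepsilon\pm\sin\varepsilon)$, so the ratio tends to $1$ as $\varepsilon\to0$.

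For the other bound, let $\delta:=\log\alpha/(r-1)$ and $\mu:=(1+2\pi/\delta)^{-1}$. For $i=1,\dots,r$, put
$$s_i:=\frac{e^{-(i-1)\delta}}{\sqrt2},\qquad d_i:=s_i^2+\frac1{2\sqrt2\,\alpha s_i}=\frac{e^{-2(i-1)\delta}+e^{-(r-i)\delta}}2\le1.$$
Let $X:=\operatorname{diag}(s_i)$, $D:=\operatorname{diag}(d_i)$, and
$$C_{ij}:=\frac{2\sqrt{s_is_j}}{s_i+s_j}=\operatorname{sech}\frac{(i-j)\delta}2.$$
The matrix $C$ is positive semidefinite, being congruent to a Cauchy matrix. Its row sums are at most $1+2\int_0^\infty\operatorname{sech}(\delta t/2)\,dt=1/\mu$. Hence $0\preceq I-\mu C\preceq I$. Define
$$Y:=\frac1{2\alpha}X^{-1/2}(I-D)^{1/2}(I-\mu C)(I-D)^{1/2}X^{-1/2}.$$
Then $0\preceq Y\preceq\frac1{2\alpha}X^{-1}\preceq\frac1{\sqrt2}I$. Thus $Y^2\preceq\frac1{\sqrt2}Y\preceq\frac1{2\sqrt2\,\alpha}X^{-1}$, and so $X^2+Y^2\preceq D$.

Comparing entries gives $2\alpha X\circ Y=I-D-\mu hh^T$, where $h_i=\sqrt{1-d_i}$. For the pair $(x,y)$ in (3.6), we obtain
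$$4\theta\,\Phi\preceq I-\mu hh^T.$$
Since $\sum_id_i\le(1-e^{-\delta})^{-1}\le1+1/\delta\le1/\mu$, we have $\mu\|h\|^2\ge\mu r-1$. Therefore
$$\lambda_1(4\theta\Phi)\le1,\qquad-\lambda_r(4\theta\Phi)\ge\mu r-2\ge\Big(\frac1r+\frac{2\pi}{\log\alpha}\Big)^{-1}-2.$$
This proves the bound when it is positive. Otherwise it follows from the first part. $\square$

Letting $r\to\infty$ in Theorem 4.4 and using Theorem 4.3, we obtain (1.3). Together with $\nu_\alpha(S^r)\le r-1$, the two theorems also show that $\nu_\alpha(S^r)$ is within absolute constant factors of $\min\{r,1+\log\alpha\}$, for all $r\ge2$ and $\alpha>1$.

## 5 Majorization of the Natural Residual

We begin with pairs in the cone. The following lemma is a one-sided relative of the square-root inequality in Ando (1988).

**Lemma 5.1** *Let $U,V\succeq0$ and $S:=R(U,V)$. Then $N(S^2)\le2N(U\circ V)$. For $k=1$ the factor $2$ can be omitted.*

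**Proof.** With $z=U-V$ we have $U=z_++S$ and $V=(-z)_++S$. Hence $U\circ V=S^2+|z|\circ S$, and Lemma 2.2 gives $N(S_+^2)\le N(U\circ V)$.

Let $P$ project onto the range of $z_+$, and put $Q=I-P$ and $\sigma=P-Q$. Then
$$S+\sigma S\sigma=2(PSP+QSQ)=2(PVP+QUQ)\succeq0.$$
So $-S\preceq\sigma S\sigma$, which gives $N((-S)_+^2)\le N(S_+^2)$. Now use $S^2=S_+^2+(-S)_+^2$. For $k=1$, $N(S^2)$ is the larger of the two terms. $\square$

**Theorem 5.2** *For every $\alpha>1$, every Euclidean Jordan algebra $\mathcal J$ and all $x,y\in\mathcal J$, the weak majorization (1.4) holds.*

**Proof.** By Lemma 2.1, applied with $dk$ in place of $k$, we may take $x,y\in H^n$. Put $m:=N(\Phi)$.

*Step 1: the residuals $a$ and $b$.* Let $P$ project onto the range of $X$, and let $Q=I-P$. Since $Q(X\circ Y)Q=0$, (3.2) and (2.1) give

$$N(Qa^2Q)\le m/\theta,\qquad N(Qu^2Q)\le2\alpha m.\tag{5.1}$$

Since $Y'P=0$, we have $uP=YP$. Put $A:=PuP=PYP\succeq0$. Then $P(X\circ Y)P=X\circ A$ and $Pu^2P=A^2+PuQuP$. By (3.2),
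$$A^2+2\alpha X\circ A\preceq2\alpha P\Phi P,$$
so Lemma 2.2 gives $N(A^2)\le2\alpha m$. Also $N(PuQuP)=N(QuPuQ)\le N(Qu^2Q)\le2\alpha m$. Therefore

$$N(Pu^2P)\le4\alpha m.\tag{5.2}$$

Next, $XYP=vYP=vuP$, so $P(X\circ Y)P=P(u\circ v)P$. Substituting $b=\alpha a-u$ and $v=(\alpha^2-1)a-\alpha u$, we obtain
$$P\Phi P=P\Big[\theta b^2+\frac{u^2}{2\alpha}+u\circ v\Big]P=\frac\alpha2P\big[(\alpha^2-1)a^2-u^2\big]P.$$
With (5.2), this gives $(\alpha^2-1)N(Pa^2P)\le(4\alpha+2/\alpha)m$. By (5.1) and (2.1),
$$N(a^2)\le\frac{6\alpha+2/\alpha}{\alpha^2-1}\,m.$$
Interchanging $x$ and $y$ gives the same bound for $N(b^2)$. By the triangle inequality,

$$N(E^2)\le\frac{8\alpha(3\alpha^2+1)}{(\alpha+1)^3(\alpha-1)}\,m=\frac{2(1-\tau^2)(1+\tau+\tau^2)}{\tau}\,m.\tag{5.3}$$

*Step 2: the natural residual.* By (3.1), $\hat X-\hat Y=x-y$. Hence $R=E+S$ with $S=R(\hat X,\hat Y)$. By (3.4), $\hat X\circ\hat Y\preceq\tau\Phi$, so Lemma 5.1 gives $N(S^2)\le2\tau m$. The triangle and Cauchy–Schwarz inequalities now yield

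$$N(R^2)\le\frac{2m}\tau\Big(\sqrt{1-\tau^2}\sqrt{1+\tau+\tau^2}+\tau\Big)^2\le\frac{2m}\tau(2+\tau+\tau^2)\le\frac{4(1+\tau)}\tau\,m=\frac{8\alpha}{\alpha-1}\,m.\tag{5.4}$$

*Step 3: negative eigenvalues.* If $\lambda_k(\Phi)\ge0$, then $m=\sum_{i\le k}\lambda_i(\Phi)$, and (5.4) is (1.4). If $\lambda_k(\Phi)<0$, then $\sum_{i\le k}\lambda_i(\Phi)\ge\operatorname{Tr}\Phi$, and (1.4) follows from (1.2). $\square$

Thus the single conic inequality $\Phi_\alpha(x,F(x))\preceq\varepsilon e$, with $\varepsilon\ge0$, implies both
$$\|R(x,F(x))\|_\infty^2\le\frac{8\alpha}{\alpha-1}\,\varepsilon\qquad\text{and}\qquad\|\Phi_\alpha(x,F(x))\|_\infty\le\Big(\frac{\log\alpha}{2\pi}+4\Big)\varepsilon,$$
whatever the rank. The first estimate has no converse. Indeed, the $2\times2$ example in Theorem 4.4 has $\lambda_1(\Phi)\sim\varepsilon/2$ and $\|R\|^2=O(\varepsilon^2)$.

Let $c_\alpha$ be the largest constant such that $c_\alpha\|R\|_\infty^2\le\lambda_1(\Phi_\alpha)$ on all Euclidean Jordan algebras. On the orthant, the constant $(\alpha-1)/\alpha$ of (1.2) is valid. The next result shows that noncommutativity costs a factor of two near $\alpha=1$, and asymptotically nothing for large $\alpha$.

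**Proposition 5.3** *We have $c_\alpha\sim\frac{\alpha-1}{\alpha+1}$, both as $\alpha\downarrow1$ and as $\alpha\to\infty$. In particular, the number $8$ in (1.4) cannot be replaced by an absolute constant smaller than $2$.*

**Proof.** Work in $H^n$ with $\lambda_1(\Phi)=1$. Step 2 above and the case $k=1$ of Lemma 5.1 give $\|R\|\le\|E\|+\sqrt\tau$.

As $\alpha\to\infty$, (5.3) gives $\|E\|^2=O(1/\alpha)$, so $\liminf c_\alpha\ge1$. The pair $x=y=e$ shows that $c_\alpha\le1-1/\alpha$.

Now let $\alpha=1+\varepsilon<2$ and $H:=(1-\varepsilon)\theta a^2$. By (3.2) and (3.3), $H\preceq I-X\circ Y$ and $H\preceq I+2Y^2$. Since $a=x-X$, we have $(1-\varepsilon)a^2\preceq x^2+X^2/\varepsilon$. As $\theta\le\varepsilon$, the second inequality in (3.3) gives $H\preceq I+2X^2$. Lemma 4.2(b) and (4.7) yield
$$(1-\varepsilon)\theta\|a\|^2\le2+4(1-\alpha^{-2}).$$
The same holds for $b$. Hence $\|R\|^2\le(2+O(\varepsilon))/\varepsilon$, uniformly in $n$.

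For the opposite bound, take
$$x=\begin{pmatrix}3&-1\\-1&-1\end{pmatrix},\qquad y=\begin{pmatrix}-1&-1\\-1&3\end{pmatrix}.$$
All entries of $R$ equal $-1$, so $\|R\|^2=4$. Expanding about $x-y=\operatorname{diag}(4,-4)$ gives
$$(x-\alpha y)_+^2+(y-\alpha x)_+^2=\begin{pmatrix}16+8\varepsilon&4\varepsilon\\4\varepsilon&16+8\varepsilon\end{pmatrix}+O(\varepsilon^2).$$
Substitution in (1.1) yields $\Phi=2\varepsilon I+O(\varepsilon^2)$. Thus $c_\alpha\le\varepsilon/2+O(\varepsilon^2)$. $\square$

## 6 Extension to JB-Algebras

Formula (1.1) makes sense in any unital JB-algebra, for example the bounded self-adjoint operators on a Hilbert space. Such an algebra need not have a finite trace. In that case the real-valued implicit Lagrangian is undefined, and the proof of the C-function property in Kong, Tunçel and Xiu (2009) does not apply.

**Theorem 6.1** *Let $x,y$ belong to a unital JB-algebra, and let $\alpha>1$. Then*

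$$\|(-\Phi)_+\|\le\min\Big\{1+\alpha-\frac1\alpha,\ \frac{\log\alpha}{2\pi}+4\Big\}\|\Phi_+\|,\qquad\frac{\alpha-1}{8\alpha}\|R\|^2\le\|\Phi_+\|.$$

*Moreover, the following statements are equivalent:*

*(a) $x\succeq0$, $y\succeq0$ and $x\circ y=0$;*

*(b) $\Phi_\alpha(x,y)=0$;*

*(c) $\Phi_\alpha(x,y)\preceq0$.*

**Proof.** The JB-algebra generated by $x,y,e$ is isometrically isomorphic to a norm-closed Jordan algebra of self-adjoint operators (Hanche-Olsen and Størmer 1984, Theorem 7.2.5). We may therefore assume that $x,y$ are bounded self-adjoint operators and $e=I$.

Proposition 3.1 and Lemmas 4.1 and 4.2 hold for bounded operators with the same proofs. For any $m>\|\Phi_+\|$, the proof of Theorem 4.3 applies to $(x,y)/\sqrt m$, since it uses only $\Phi\preceq I$. Letting $m\downarrow\|\Phi_+\|$ gives the first inequality.

For the second, put $N(B):=\|B_+\|$. This functional has the properties listed in Section 2. Lemma 2.2 remains true, by testing on approximate eigenvectors for the spectral value $\|A_+\|$. Lemma 5.1 and Steps 1 and 2 of Theorem 5.2 then apply, with projections taken onto closures of ranges. This gives (5.4).

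If (a) holds, Lemma 4.1 applied to $(tx,y)$ for all $t>0$ gives $x^{1/2}yx^{1/2}=0$, so $xy=0$. Hence $(x-\alpha y)_+=x$ and $(y-\alpha x)_+=y$, and (b) follows. Clearly (b) implies (c). If (c) holds, then $R=0$ by the second inequality. So $x=(x-y)_+$ and $y=(y-x)_+$, which gives (a). $\square$

## 7 Final Remarks

For $\alpha>1$, the vector-valued implicit Lagrangian may leave the cone in all directions but one. Its largest eigenvalue nevertheless controls both its spectral norm and the natural residual, with constants independent of the rank. The worst ratio of negative to positive eigenvalues grows like $\log\alpha/(2\pi)$.

Three questions remain. We have not found the exact value of $\nu_\alpha$, nor decided whether $\nu_\alpha=1$ for $\alpha$ near $1$. The best absolute constant in place of $8$ in (1.4) lies between $2$ and $8$. Finally, we do not know whether Theorem 4.3 extends, with the same coefficient $1/(2\pi)$, to sums of the $k$ most negative eigenvalues.

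## References

Ando, T. (1988), Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$, Mathematische Zeitschrift 197, 403-409.

Bhatia, R. (1997), Matrix Analysis. Springer, New York.

Bhatia, R. and K.R. Parthasarathy (2000), Positive definite functions and operator inequalities, Bulletin of the London Mathematical Society 32, 214-228.

Bi, S., S. Pan and J.-S. Chen (2012), The same growth of FB and NR symmetric cone complementarity functions, Optimization Letters 6, 153-162.

Faraut, J. and A. Korányi (1994), Analysis on Symmetric Cones. Oxford University Press, New York.

Hanche-Olsen, H. and E. Størmer (1984), Jordan Operator Algebras. Pitman, Boston.

Ho, L.F. and D.L. Russell (1983), Admissible input elements for systems in Hilbert space and a Carleson measure criterion, SIAM Journal on Control and Optimization 21, 614-640.

Kong, L., L. Tunçel and N. Xiu (2009), Vector-valued implicit Lagrangian for symmetric cone complementarity problems, Asia-Pacific Journal of Operational Research 26, 199-233.

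Mangasarian, O.L. and M.V. Solodov (1993), Nonlinear complementarity as unconstrained and constrained minimization, Mathematical Programming 62, 277-297.

Nicholson, D.W. (1979), Eigenvalue bounds for $AB+BA$, with $A,B$ positive definite matrices, Linear Algebra and Its Applications 24, 173-184.

Novikov, A. and I. Nikolaeva (2026), Michelson and logarithmic operator contrasts: spectral geometry, tracial extensions, and random products, arXiv:2611.21667.

Pan, S. and J.-S. Chen (2009), Growth behavior of two classes of merit functions for symmetric cone complementarity problems, Journal of Optimization Theory and Applications 141, 167-191.

Peng, J.M. (1997), Equivalence of variational inequality problems to unconstrained minimization, Mathematical Programming 78, 347-355.

Powers, R.T. and E. Størmer (1970), Free states of the canonical anticommutation relations, Communications in Mathematical Physics 16, 1-33.

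Strang, W.G. (1962), Eigenvalues of Jordan products, American Mathematical Monthly 69, 37-40.

Tseng, P., N. Yamashita and M. Fukushima (1996), Equivalence of complementarity problems to differentiable minimization: A unified approach, SIAM Journal on Optimization 6, 446-460.
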